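# Superlinear minimization of piecewise $C^\infty$ convex functions from their values, without nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Superlinear convergence usually rests on a nondegeneracy assumption at the solution. We show that no such assumption is needed for a convex function made of finitely many $C^\infty$ pieces, even when the pieces are hidden in a black box. We construct a deterministic algorithm that depends only on the dimension and uses only exact function values. For every such function with bounded level sets, its best objective value converges R-superlinearly, all evaluations being counted. The same holds for convex functions with bounded level sets obtained by composing $C^\infty$ maps and continuous subanalytic maps. These functions need be neither differentiable nor definable in an o-minimal structure.

The algorithm follows a regularization path, with inner iterations stopped by a descent test. The result is asymptotic and its constants are very large. We show that no deterministic algorithm can guarantee a specific superlinear rate on this class. We also show that the result fails for pieces of finite smoothness, and for maxima over a continuum of $C^\infty$ pieces.

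**Keywords** Superlinear convergence · Nonsmooth convex optimization · Degenerate problems · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C56 · 65K05

## 1 Introduction, motivations, ideas

### 1.1 Degeneracy, speed of convergence

We want to compute

$$f^*=\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and known only through a black box returning $f(x)$. An algorithm calls this box at points $x_1,x_2,\dots$, and its error is

$$E_k:=\min_{i\le k}f(x_i)-f^* .$$

Arithmetic is exact. Convergence is *superlinear* if $E_k^{1/k}\to0$, that is, if accuracy $\varepsilon$ takes $o(\log(1/\varepsilon))$ calls.

Fuentes, Malick and Lemaréchal [FML12] consider degenerate problems on which a quasi-Newton method breaks down. They embed this method in a proximal scheme, whose inner iterations are stopped with the help of a descent test. They expect reliability rather than speed from this scheme. They ask how the regularization parameter should be monitored, and whether the inner solver can exploit the succession of regularized problems. A more basic question lies behind these: does degeneracy by itself rule out superlinear convergence?

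Earlier work gives partial answers, in several contexts.

- For general convex functions, linear convergence is possible from values alone [NY83, Pro96], and nothing faster can be guaranteed [NY83].
- For smooth functions, regularized methods converge superlinearly under suitable error bounds [LFQY04, HZ08, LW26].
- For nonsmooth functions, the search for superlinear methods goes back at least to the one-dimensional algorithm of [LM82]; see [MS12] for its history. The $\mathcal{VU}$-algorithm [MS05] and the bundle Newton method [LW19] rely on second-order growth and further regularity. The subgradient method of [CD22] treats sharp problems with known optimal value. The local method of [GU26] allows growth of any finite order, and uses higher derivatives of the pieces.

All these superlinear results assume that $f$ grows at a definite rate away from its minimizers. Yet even the maximum of two $C^\infty$ convex functions can be flat to infinite order in some directions, and can have kinks accumulating at the solution. Its solution set can be any compact convex set [AF02].

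### 1.2 Almost tame functions

Call a function *tame* if it is globally subanalytic [DM96]; semialgebraic functions are examples. A *tame family* on $\mathbb R^n$ is a set $\mathcal F=\{\Phi(p,\cdot):p\in\mathbb R^N\}$ with $\Phi$ tame. A function is *$\nu$-close to $\mathcal F$* on a set if it differs there by at most $\nu$ from one member of $\mathcal F$.

We shall often build functions from members of a tame family by affine substitutions, compositions, arithmetic operations, maxima, and infima over balls or boxes. Numerical coefficients are then added to the parameter $p$, and undefined values are replaced by $0$. The results form a tame family, which depends only on the original one and on the formula used.

**Definition 1.1** A locally Hölder function $f:\mathbb R^n\to\mathbb R$ is *almost tame* if, for each compact set $Q$ and each integer $r$, there are a tame family $\mathcal F$ and $\rho_0>0$ such that $f$ is $\rho^r$-close to $\mathcal F$ on the closed ball $B(x,\rho)$, for all $x\in Q$ and $0<\rho\le\rho_0$.

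Our main result (Theorem 3.4) is the following.

> *In each dimension, one algorithm using only function values converges superlinearly on every almost tame convex function with bounded level sets.*

By Proposition 1.2 below, the following functions are almost tame:

- piecewise $C^\infty$ functions, meaning continuous selections of finitely many $C^\infty$ functions;
- the largest eigenvalue of a $C^\infty$ symmetric matrix map;
- the usual exact penalty functions of nonlinear and semidefinite programs with $C^\infty$ data.

The algorithm is told nothing about this structure, and the pieces need not be convex.

### 1.3 Regularizing with a simplex

We keep the three ingredients distinguished in [FML12]: an inner solver, a stopping test, and an update of the parameter. The proximal term, however, is tied to one metric, while the level sets of $f$ may become arbitrarily elongated. We therefore replace the iterate by a full-dimensional simplex $S$, of volume $|S|$, and consider for $\mu>0$

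$$\Psi_\mu(S):=\frac1\mu\max_S f-\log|S| .\tag{1.2}$$

The maximum is attained at a vertex.

Set $M=4(n+1)$. An *inner iteration* evaluates $f$ at all points whose barycentric coordinates with respect to $S$ lie in $\frac1M\mathbb Z\cap[-M,M]$. Among the simplices with these vertices, it selects one, $S^+$, minimizing $\Psi_\mu$. If the descent test

$$\Psi_\mu(S^+)\le\Psi_\mu(S)-1\tag{1.3}$$

holds, then $S^+$ replaces $S$. Otherwise the inner iterations stop, and $S$ is called *stationary for $\mu$*. This is a variant of Lenstra's way of rounding a convex body by growing a simplex [Len83].

We write $\mu=e^{-t}$. The following procedure receives a simplex $S$ stationary for $e^{-t}$, and returns one stationary for $e^{-t-2^i}$.

**Advance$(t,i)$**

1. If $i=0$, perform inner iterations for $e^{-t-1}$ from $S$ until they stop, and return the result.
2. If $i\ge1$, compute the $2^n$ predicted simplices of section 3.2, with $T=2^i$. From each of them perform at most $i$ inner iterations for $e^{-t-T}$. If one run finds a stationary simplex, return it.
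3. Otherwise call Advance$(t,i-1)$, and then Advance$(t+2^{i-1},i-1)$ on its result.

The *algorithm* first performs inner iterations for $\mu=1$ from the standard simplex. It then calls Advance$(0,0)$, followed by Advance$(2^i,i)$ for $i=0,1,2,\dots$

The idea behind the predictions is as follows. In some directions the level sets have become thin, of size a power of the target accuracy. Along these directions $f$ is tame up to negligible errors, and tame problems can be solved with very few calls (section 2). In the other directions we know nothing about $f$. But the level sets are still long there, so they have shrunk slowly, and most of the time these directions can be left untouched (section 3). Section 4 shows the limits of the result.

The view of a $C^\infty$ map as a semialgebraic map at small scales comes from Yomdin [Yom87]. We close the introduction by checking that it survives the usual nonsmooth operations.

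**Proposition 1.2** *The following functions are almost tame:*

1. *$C^\infty$ functions and continuous subanalytic functions;*
2. *$h(F_1,\dots,F_m)$, if $h$ and the $F_i$ are almost tame;*
3. *any continuous $f$ with $f(y)\in\{F_1(y),\dots,F_m(y)\}$ for all $y$, if the $F_i$ are almost tame;*
4. *the Moreau–Yosida regularization of an almost tame convex function.*

*Proof* 1. For a $C^\infty$ function, use Taylor polynomials of degree $r$. A continuous subanalytic function, restricted to a closed ball, is tame; it is Hölder by the Łojasiewicz inequality [DM96].

2. Choose $a\in(0,1)$ such that $F=(F_1,\dots,F_m)$ near $Q$, and $h$ near $F(Q)$, are $a$-Hölder with constant $1$ at small distances. Take $r'>r/a$. Approximate $F$ by $\hat F$ on $B(x,\rho)$, and $h$ by $\hat h$ on $B(F(x),2\rho^a)$, both to order $r'$. For small $\rho$, the second ball contains the values of $F$ and $\hat F$ on the first. Hence
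$$|\hat h\circ\hat F-h\circ F|\le|\hat h\circ\hat F-h\circ\hat F|+|h\circ\hat F-h\circ F|=O(\rho^{ar'}).$$

3. The image of a ball by $f$ is an interval covered by its images by the $F_i$. So the oscillation of $f$ is at most the sum of theirs, and $f$ is locally Hölder.

Let $|F_i-\hat F_i|\le\delta$ on $B(x,\rho)$, with each $\hat F_i$ in a tame family. Take a cell decomposition [DM96] of the space of $(p,\delta,x,\rho,y)$, compatible with the conditions $\|y-x\|\le\rho$ and $|\hat F_i(y)-\hat F_k(y)|\le2\delta$. Its fibers partition the ball into connected sets.

On one of these sets, join $i$ and $k$ by an edge when $|\hat F_i-\hat F_k|\le2\delta$. Pieces belonging to different components of this graph are nowhere equal on the set. By continuity, $f$ uses only one component there. Thus $|f-\hat F_i|\le2m\delta$ on the set, for one index $i$. There are finitely many ways to assign an index to each cell, so $f$ is $2m\delta$-close to a fixed tame family on the ball. Take $\delta=\rho^{r+1}$.

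4. The regularization is $C^1$, and the proximal map is nonexpansive. For $y\in B(x,\rho)$, the infimum defining it can therefore be restricted to $B(\operatorname{prox}(x),\rho)$, where we replace the function by its approximation. □

## 2 Solving the internal problems

In this section we minimize a convex function that is very close to a tame family. Accuracy $\tau$ will cost a power of $\log\log(1/\tau)$ evaluations. The procedures and their costs do not depend on the family, which only determines how small $\tau$ must be for them to succeed. In the proofs of success, constants in $O(\cdot)$ may depend on the family.

### 2.1 A line-search

We use the preparation theorem of Parusiński and Lion–Rolin, in the form given in [CM11, Thm. 2.4]. Let $\psi(p,s)$ be tame on $\mathbb R^N\times(0,\infty)$. This domain has a finite partition into cylinders, whose nonempty fibers over $p$ are either all points or all open intervals. On a cylinder of the second kind,

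$$\psi(p,s)=a(p)\,|s-\vartheta(p)|^r\;U\big(a_1(p)|s-\vartheta(p)|^{r_1},\dots,a_l(p)|s-\vartheta(p)|^{r_l}\big).\tag{2.1}$$

The exponents are rational. The argument of $U$ is bounded on the cylinder, and $U$ is analytic and nonzero near the closure of its range. Finally, either $\vartheta\equiv0$, or $s/2\le\vartheta(p)\le2s$ on the cylinder.

It follows that $\psi(p,\cdot)$ is nearly a monomial away from a bounded number of scales.

**Lemma 2.1** *There are $\kappa\in(0,1]$ and a finite set of exponents with the following property. For each $p$ there is a set $\Xi\subset\mathbb R$, of cardinality bounded independently of $p$, such that $\operatorname{dist}(\log(1/w),\Xi)\ge\Lambda\ge2$ implies*

$$\psi(p,\sigma w)=\psi(p,w)\,\big(\sigma^r+O(e^{-\kappa\Lambda})\big)\qquad\text{for }\sigma\in[1/4,6],$$

*with $r$ in the finite set and a constant independent of $p,w,\Lambda$.*

*Proof* Let $\Xi$ consist of the numbers $\log(1/s)$, where $s\in(0,\infty)$ is an endpoint of a fiber over $p$. The interval $(we^{-\Lambda},we^\Lambda)$ then lies in one fiber. The ratio of its endpoints exceeds $4$, so $\vartheta\equiv0$.

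Each $a_i(p)s^{r_i}$ is bounded on this interval. Hence it is either constant, or $O(e^{-|r_i|\Lambda})$ on $[w/4,6w]$. Since $U$ is Lipschitz and bounded away from zero on the compact closure of the range of its argument, the result follows from (2.1). □

Let $\tilde\varphi$ be an approximate oracle for a convex function $\varphi$ of one variable. Set $L=\log(1/\tau)$ and $h=\tau^2$. To *test* a point $x$ is to compute

$$d(x):=\frac{\tilde\varphi(x+h)-\tilde\varphi(x)}h .$$

Whenever a test gives $|d(x)|\le\tau^2$, the procedure below stops and returns $x$.

**Search$(\tau)$.** Start with $[a,b]=[0,1]$. While $w:=b-a>\tau/2$, repeat the following round, at most $\lceil(\log L)^2\rceil$ times. Then return $a$.

1. Test the six points $b+jw$ and $a-jw$, for $j=1,2,3$.
2. Using the three points $x$ on the right, solve for $(c,r,v)$ the linear system
$$d(x)(x-c)=r\tilde\varphi(x)-v .\tag{2.2}$$
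This gives a candidate $c$. The three points on the left give a second one. A third is the abscissa where the two lines $y\mapsto\tilde\varphi(x)+d(x)(y-x)$, for $x=a-w$ and $x=b+w$, intersect. Discard any candidate that is not uniquely defined.
3. List $a$, $b$, $(a+b)/2$, and the points of $[a,b]$ of the form $c\pm2^{-i}$, with $c$ a candidate and $h\le2^{-i}\le1$. Perform a binary search on this ordered list, moving right when $d<0$ and left when $d>0$. The two consecutive points obtained are the new $a$ and $b$.

System (2.2) is Euler's identity for a homogeneous function, used for minimization in [JO72]. The third candidate is the cutting-plane point, also used in [LM82].

**Lemma 2.2** *Search$(\tau)$ makes at most a universal constant times $(\log L)^3$ evaluations, all in $[-3,5]$. For each tame family $\mathcal F$, the following holds when $\tau$ is small enough.*

*Let $\varphi:\mathbb R\to\mathbb R$ be convex, with a minimizer $\bar x\in[0,1]$. Assume that, on $[-3,5]$, $\varphi$ is $\tau^5$-close to $\mathcal F$ and $|\tilde\varphi-\varphi|\le\tau^5$. Then the output lies within distance $\tau$ of a point where $\varphi\le\min\varphi+\tau$.*

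*Proof* The list has $O(L)$ points, so a round makes $O(\log L)$ tests. This gives the count.

*The tests.* The number $d(x)$ differs from the exact difference quotient by at most $2\tau^3$. Suppose a test stops the procedure. Then either $\bar x\in[x,x+h]$, or convexity gives $\varphi\le\varphi(\bar x)+8\tau^2$ at the endpoint of $[x,x+h]$ nearer to $\bar x$. In both cases we are done.

Assume from now on that no test stops the procedure. All signs are then correct, so $a\le\bar x\le b+h$ throughout. It suffices to show that $w\le\tau/2$ is reached in $O(\log L)$ rounds.

The new length $w'$ satisfies

$$w'\le w/2\qquad\text{and}\qquad w'\le4|c-\bar x|+8h\quad\text{for each candidate }c.\tag{2.3}$$

For the second bound we may assume $\epsilon:=|c-\bar x|+2h\le1$. Choose $2^{-i}\in[\epsilon,2\epsilon]$ with $i\geq 0$. The new interval meets $[\bar x-h,\bar x]$, and has neither of the points $c\pm2^{-i}$ in its interior. It therefore lies between them.

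*The candidates.* Let $\hat\varphi\in\mathcal F$ approximate $\varphi$. Apply Lemma 2.1 to $\hat\varphi(\bar x\pm s)-\hat\varphi(\bar x)$, with $\bar x$ as an additional parameter. Let $\Xi$ be the union of the two exceptional sets and of $\{0,L\}$. Put

$$\xi=\log(1/w),\qquad\Lambda=\operatorname{dist}(\xi,\Xi)\le L,\qquad\omega=e^{-\kappa\Lambda/2}\ge\sqrt\tau .$$

Suppose that $\Lambda$ exceeds a large enough constant. Then $w$ is small, and for $\sigma\in[1/4,6]$

$$\varphi(\bar x\pm\sigma w)-\varphi(\bar x)=A_\pm\big(\sigma^{r_\pm}+O(\omega^2)\big)+O(\tau^5).$$

The tests at $b+w$ and $a-w$ did not stop the procedure. By convexity, the left-hand side is therefore at least $\tau^2w$ for $\sigma=6$. Since $w>\tau/2$, we deduce that $A_\pm>0$ and $\tau^2w=O(A_\pm)$. Consequently,

$$\psi_\pm(\sigma):=\frac{\varphi(\bar x\pm\sigma w)-\varphi(\bar x)}{A_\pm}=\sigma^{r_\pm}+O(\omega^2).\tag{2.4}$$

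Convexity gives $\psi_\pm(2)\ge2\psi_\pm(1)$. As the exponents lie in a finite set, $r_\pm\ge1$.

Write a point of step 1 as $x=\bar x\pm\sigma w$, so that $\sigma\in[1/2,5]$. A difference quotient of $\psi_\pm$ inside $[\sigma-\omega,\sigma+\omega]$ lies between those over the two adjacent intervals of length $\omega$. Together with (2.4), $h/w\le\omega$ and $\tau^3w/A_\pm=O(\tau)$, this gives

$$\frac{\tilde\varphi(x)-\varphi(\bar x)}{A_\pm}=\sigma^{r_\pm}+O(\omega),\qquad\frac{w\,d(x)}{A_\pm}=\pm r_\pm\sigma^{r_\pm-1}+O(\omega).\tag{2.5}$$

Suppose $r_+>1$. Divide (2.2) by $A_+$, and use the unknowns $(c-\bar x)/w$, $r$ and $(v-r\varphi(\bar x))/A_+$. By (2.5), the system is an $O(\omega)$ perturbation of one with rows $(r_+\sigma^{r_+-1},\sigma^{r_+},-1)$ and solution $(0,r_+,0)$.

This last system is nonsingular, because a nontrivial combination of three distinct powers has at most two positive zeros. Its inverse is uniformly bounded, since the three values of $\sigma$ are spaced by $1$ in a compact interval. Hence $c-\bar x=O(\omega w)$. The case $r_->1$ is symmetric.

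If $r_+=r_-=1$, the two lines of step 2 are
$$y\mapsto\varphi(\bar x)\pm A_\pm(1+O(\omega))(y-\bar x)+A_\pm\,O(\omega w).$$
They intersect at $\bar x+O(\omega w)$, whatever the ratio $A_+/A_-$. In all cases, (2.3) gives $w'=O(\omega w)$.

*The number of rounds.* Since also $w'\le w/2$, each round increases $\xi$ by at least $c_0(1+\Lambda)$, for a constant $c_0>0$. The values of $\xi$ with $2^i\le1+\Lambda<2^{i+1}$ lie within $2^{i+1}$ of $\Xi$, and are at least $c_02^i$ apart. There are thus $O(1)$ of them for each $i$, and $O(\log L)$ in total. □

### 2.2 Several variables

We would like to nest line-searches. This requires a Lipschitz constant, to convert errors in position into errors in value. The rescaled functions of section 3 have no uniform one. We obtain it by the radial transformation of Renegar [Ren16].

**Proposition 2.3** *Fix $d\ge1$ and $R\ge1$. There are constants $p,R',C$ and a procedure Min$(\tau)$, depending only on $d$ and $R$, which makes at most $C(\log\log(1/\tau))^{3d+3}$ evaluations for $\tau\le e^{-8}$. For each tame family $\mathcal F$ on $\mathbb R^d$, the following holds when $\tau$ is small enough.*

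*Let $\varphi:\mathbb R^d\to\mathbb R$ be convex, with $\varphi\le\varphi(0)+R$ on $B(0,1/2)$ and a minimizer in $B(0,R)$. If $\varphi$ is $\tau^p$-close to $\mathcal F$ on $B(0,R')$, then Min$(\tau)$ returns a point where $\varphi\le\min\varphi+\tau$.*

*Proof* Subtract a constant so that $\varphi(0)=0$. Convexity gives $\varphi(x)\ge-2R\|x\|$ everywhere, and $\varphi(x)\le2R\|x\|$ on $B(0,1/2)$. Define

$$\lambda(z):=\max\{\lambda\ge0:\varphi(\lambda z)+\lambda\le1\},\qquad\bar\lambda:=1+2R^2 .$$

The maximum of $\lambda(\cdot)$ is $1-\min\varphi\in[1,\bar\lambda]$. It is attained in $B(0,R)$, at a minimizer of $\varphi$ divided by $1-\min\varphi$.

The number $1/\lambda(z)$ is the gauge of $\operatorname{epi}\varphi-(0,1)$ at $(z,-1)$, and this set contains the ball of radius $1/(2R+2)$ about the origin. So $1/\lambda(\cdot)$ is convex and $(2R+2)$-Lipschitz. Put

$$\Gamma_d(z):=\frac1{\lambda(z)}+(2R+2)\sum_{i=1}^d(|z_i|-R)_+,\qquad\Gamma_{k-1}(z_1,\dots,z_{k-1}):=\min_{|z_k|\le R}\Gamma_k(z_1,\dots,z_k).$$

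These functions are convex and Lipschitz, with constants depending only on $d$ and $R$. Each minimum is also a minimum over $z_k\in\mathbb R$, and $\Gamma_0=1/(1-\min\varphi)$.

To compute $\lambda(z)$, we use the convex function
$$\chi_z(\lambda):=2\bar\lambda\,\big(\varphi(\lambda z)+\lambda-1\big)_+-\lambda .$$
The expression in parentheses equals $-1$ at $0$ and vanishes at $\lambda(z)$. Its slope beyond $\lambda(z)$ is therefore at least $1/\bar\lambda$, and

$$\chi_z(\lambda)\ge-\lambda(z)+|\lambda-\lambda(z)|,\quad\text{with equality at }\lambda=\lambda(z).\tag{2.6}$$

Set $\tau_k=\tau^{6^k}$. The procedure is the following.

- To estimate $\Gamma_d(z)$, apply Search$(\tau_{d+1})$ to $\chi_z$, with $[0,\bar\lambda]$ rescaled to $[0,1]$. Use its output $\tilde\lambda(z)$ in place of $\lambda(z)$.
- To estimate $\Gamma_{k-1}$, apply Search$(\tau_k)$ to the estimate of $\Gamma_k$ as a function of $z_k$, with $[-R,R]$ rescaled to $[0,1]$. Then estimate $\Gamma_k$ at the output.
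- Determine $z_1,\dots,z_d$ successively by these searches, and return $(\tilde\lambda(z)-\tau_1)z$.

If a division by zero occurs, return $0$. There are $d+1$ nested searches, which gives the count. All $z$ encountered lie in $[-9R,9R]^d$, and all evaluations of $\varphi$ lie in $B(0,R')$ with $R'=45\sqrt d\,R\bar\lambda$. Take $p=6^{d+2}$.

Replace $\varphi$ by its tame approximation in the formulas for $\chi_z$, for $\lambda(z)=-\min_{[0,\bar\lambda]}\chi_z$, and for the $\Gamma_k$. On $[-9R,9R]^d$, the function $\lambda(\cdot)$ is bounded away from zero. Hence every function searched is $O(\tau^p)$-close to a tame family depending only on $\mathcal F,d,R$.

Lemma 2.2 and (2.6) give $|\tilde\lambda(z)-\lambda(z)|=O(\tau_{d+1})$. So the error on $\Gamma_d$ is $O(\tau_{d+1})\le\tau_d^5$. Suppose inductively that the error on $\Gamma_k$ is at most $\tau_k^5$. Lemma 2.2 and the Lipschitz property then give $\Gamma_k\le\Gamma_{k-1}+O(\tau_k)$ at the output. So the error on $\Gamma_{k-1}$ is $O(\tau_k)\le\tau_{k-1}^5$.

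The final $z$ therefore satisfies $1/\lambda(z)\le\Gamma_0+O(\tau_1)$. Since $0\le\tilde\lambda(z)-\tau_1\le\lambda(z)$, the value of $\varphi$ at the returned point is at most
$$1-\tilde\lambda(z)+\tau_1\le\min\varphi+O(\tau^6).\qquad\square$$

## 3 Convergence analysis

In this section $f$ is convex with bounded level sets, except in Corollary 3.5. Adding a constant to $f$ does not affect the algorithm, so we assume $f^*=0$. We write $K(s):=\{f\le s\}$.

### 3.1 The descent test

**Lemma 3.1**

1. *If $S$ is stationary for $\mu$, then $S\subset K(5n\mu)$. Moreover, the barycentric coordinates of the points of $K(\mu)$ with respect to $S$ lie in $[-12,12]$.*
2. *The inner iterations always stop. If they start from $S\subset K(C\mu)$ with $|S|\ge|K(\mu)|/C$, their number is bounded in terms of $n$ and $C$.*

*Proof* 1. Let $z$ have barycentric coordinates $b_0,\dots,b_n$ in $[-12,12]$. Round each $b_i/2$ up to $b_i'\in\frac1M\mathbb Z$, so that $1/2\le\sum b_i'\le3/4$. The points whose coordinates are at least the $b_i'$ form a simplex $S_z\subset\frac12(S+z)$. Its vertices belong to the grid, and $|S_z|\ge4^{-n}|S|$.

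Suppose that the convex set $\{f\le\max_Sf+\mu\}$ has a point with a coordinate outside $[-12,12]$. Then it has a point $z$ with $\max_k|b_k|=|b_i|=12$ for some $i$. Replace the $i$-th vertex of $S$ by a vertex of $S_z$. The volume is multiplied by at least $11/2>e^{3/2}$, and the maximum of $f$ increases by at most $\mu/2$. So (1.3) holds, a contradiction.

In particular, we may take for $z$ a minimizer of $f$. Stationarity gives
$$-1<\Psi_\mu(S_z)-\Psi_\mu(S)\le-\frac{\max_Sf}{2\mu}+n\log4,$$
whence $\max_Sf\le5n\mu$.

2. By convexity, $|K(s\mu)|\le(1+s)^n|K(\mu)|$ for $s\ge0$. Hence
$$\Psi_\mu\ge\inf_{s\ge0}\big(s-n\log(1+s)\big)-\log|K(\mu)|.$$
Each accepted iteration decreases $\Psi_\mu$ by at least $1$. Under the stated assumptions, the initial value is at most $C+\log C-\log|K(\mu)|$. □

In particular, the cost of Advance$(t,0)$ is bounded in terms of $n$.

### 3.2 Predicting the next simplex

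Let $S$ be stationary for $\mu=e^{-t}$, and put $\theta=e^{-T}$. We make one prediction for each $J\subset\{1,\dots,n\}$; the set $J$ is a guess of the long coordinates. Let $j=|J|$ and $m=n-j$. Let $\pi_J$ be the projection onto the coordinates in $J$, and $Y_J$ its kernel.

Choose an affine bijection $P:\mathbb R^j\times\mathbb R^m\to\mathbb R^n$ that maps onto $S$ a regular simplex circumscribed about the unit ball. After composing with an orthogonal map, we may assume that its linear part maps $\{0\}\times\mathbb R^m$ onto $Y_J$. Put
$$g(u,y):=f(P(u,y))/\mu,\qquad R:=12n(n+1).$$
The vertices of the regular simplex have norm $n$. So Lemma 3.1 gives

$$0\le g\le5n\ \text{ on }B(0,1),\qquad\{g\le1\}\subset B(0,R),\qquad\|\zeta\|\le2R(1+g(\zeta))\ \text{ for all }\zeta.\tag{3.1}$$

The last bound follows from the second, by convexity along the segment from a minimizer to $\zeta$.

The prediction builds $n$ segments, somewhat as in the volume approximation of [BH93]. It uses Min$(\theta^4)$, with constant $18R$ in Proposition 2.3.

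1. Let $u_0=0$, and let $u_1,\dots,u_j$ be the basis vectors of $\mathbb R^j$ divided by $2$. Apply Min to each $g(u_k,\cdot)$, obtaining $y_k$. Put $v=g(0,y_0)$. Retain the segments from $(0,y_0)$ to $(u_k,y_k)$, for $1\le k\le j$.
2. For $i=1,\dots,m$, apply Min to
$$\varphi_i(y,z):=\big(\max\{g(0,y),g(0,y+z)\}-v-\theta\big)_+-\theta^2z_i ,$$
where $y\in\mathbb R^m$ and $z\in\mathbb R^i\times\{0\}\subset\mathbb R^m$. Retain the segment from $(0,y)$ to $(0,y+z)$.
3. Write the segments as $[a_k,a_k+d_k]$, and put $\bar a=\frac1n\sum a_k$. The prediction is the image by $P$ of the simplex with vertices $\bar a$ and $\bar a+d_k/n$. It is discarded if this simplex is flat.

When $m=0$, no minimization is needed.

To state when this works, define
$$V_J(t):=\operatorname{vol}_j\,\pi_JK(5ne^{-t}),\qquad V_\emptyset:=1 .$$
These functions are positive and nonincreasing. Let $D_J(t)$ be the largest length of a segment of $K(5ne^{-t})$ parallel to $Y_J$.

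**Lemma 3.2** *There are $\beta\in(0,1)$ and $C_0$, depending only on $n$, with the following property. For each tame family $\mathcal F$ on $\mathbb R^n$, there is a number $T(\mathcal F)$ such that step 2 of Advance$(t,i)$ succeeds, whatever its stationary input, provided that $T=2^i\ge T(\mathcal F)$ and that some $J$ satisfies:*

*(a) $V_J(t+2T)\ge(1-\beta)V_J(t)$;*

*(b) if $|J|<n$, then $f$ is $e^{-t-C_0T}$-close to $\mathcal F$ on $B(x,C_0D_J(t))$, for each $x\in K(5ne^{-t})$.*

*Proof* Throughout, $T$ is large in terms of $n$ and $\mathcal F$. Let $U(s)$ be the projection of $\{g\le s\}$ onto the variable $u$, and let $B_j$ be the unit ball of $\mathbb R^j$.

*The long variables.* We claim that, with $\beta=\frac14(20nR)^{-n}$,

$$\tfrac12B_j\subset U(\theta)\subset RB_j .\tag{3.2}$$

Only the first inclusion needs a proof, and only when $j\ge1$. By (3.1) and convexity, $B_j\subset U(5n)\subset10nRB_j$. Now $\pi_JP(u,y)$ is an invertible affine function of $u$ alone, and $e^T\ge5n$. So (a) gives
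$$|U(5n)\setminus U(\theta)|\le\beta\,|U(5n)|<2^{-j-1}|B_j|.$$
If a point of $\frac12B_j$ were outside the convex set $U(\theta)$, a half-ball of radius $1/2$ would lie in $B_j\setminus U(\theta)$. This is impossible, which proves (3.2).

*The calls to Min.* For $\|y\|\le1$, the vector $P(0,y)-P(0,0)$ is parallel to $Y_J$ and joins two points of $S$. Hence, for all $y$,
$$\|P(u_k,y)-P(u_k,0)\|\le D_J(t)\|y\|.$$
Let $p$ and $R'$ be the largest constants of Proposition 2.3 for $d\le2n$, and take $C_0=\max\{4p,2R'\}$. By (b), the functions $g(u_k,\cdot)$ and $\varphi_i$ are $\theta^{4p}$-close on $B(0,R')$ to tame families depending only on $\mathcal F$ and $n$.

By (3.1) and (3.2), each $g(u_k,\cdot)$ satisfies the other assumptions of Proposition 2.3, and its minimum is at most $\theta$. So $g(u_k,y_k)\le2\theta$. In particular, $0\le v\le2\theta$.

Next, put $Z:=\{y:g(0,y)\le v+\theta\}$ and
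$$w_i:=\max\{z_i:\ y,\,y+z\in Z,\ z\in\mathbb R^i\times\{0\}\}.$$
By convexity, $Z$ contains the ball of radius $\theta/(5n)$ centered at $(1-\theta/(5n))y_0$. Thus $w_i\ge\theta/(5n)$. Also, $\min\varphi_i\le-\theta^2w_i$.

Let $\eta$ denote the first term of $\varphi_i(y,z)$. By (3.1), both $\|y\|$ and $\|y+z\|$ are at most $2R(2+\eta)$. So $\varphi_i(y,z)\le0$ implies $\eta\le4R\theta^2(2+\eta)$, and therefore
$$\eta\le\theta\qquad\text{and}\qquad\|(y,z)\|\le18R .$$
Besides, $\varphi_i\le\varphi_i(0)+5n+1$ on $B(0,1/2)$. Proposition 2.3 applies, and its output satisfies $\varphi_i\le-\theta^2w_i/2$. Hence $z_i\ge w_i/2$, and $g\le4\theta$ at both ends of the segment.

*The predicted simplex $S'$.* Each vertex in step 3 is an average of endpoints of the segments, so $S'\subset K(4\theta\mu)$. The matrix of the $d_k$ is block triangular with triangular diagonal blocks, so

$$|P^{-1}S'|\ge\frac{w_1\cdots w_m}{n!\,(2n)^n}.\tag{3.3}$$

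Forgetting the coordinates $y_1,y_2,\dots$ one after the other, Fubini's theorem gives $\operatorname{vol}_mZ\le w_1\cdots w_m$.

Let $G_u$ be the fiber of $\{g\le\theta\}$ over $u\in U(\theta)$. By (3.2), the fiber over $-u/(2R)$ contains a point $y'$. Then $(G_u+2Ry')/(1+2R)\subset G_0\subset Z$. Integrating over $u$, we obtain
$$|\{g\le\theta\}|\le(1+2R)^n\,w_1\cdots w_m .$$

With (3.3), this shows that $|K(\theta\mu)|/|S'|$ is bounded in terms of $n$. By Lemma 3.1, so is the number of inner iterations from $S'$. This number is at most $i$ when $T$ is large. □

### 3.3 Counting the evaluations

Let $q_i$ bound the number of evaluations in a call Advance$(\cdot,i)$, its recursive calls excluded. By Proposition 2.3 and Lemma 3.1, we can take $q_i=O((1+i)^{6n+3})$, depending only on $n$. Thus
$$\Sigma:=\sum_{i\ge0}q_i2^{-i}<\infty .$$

For $\ell$ a power of $2$, let $k(\ell)$ be the number of evaluations made when the algorithm reaches $t=\ell$. Let $k_0$ be the cost of the initialization.

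Call an interval $[t,t+2^i]$ *safe* if $t$ is a positive multiple of $2^i$, and step 2 of Advance$(t,i)$ succeeds for every stationary input.

**Lemma 3.3** *We have $k(\ell)\le k_0+\Sigma\ell$. If safe intervals of lengths at least $2^{i_*}$ cover $[0,\ell]$ except for a set of measure $z$, then*

$$k(\ell)\le k_0+\ell\sum_{i\ge i_*}q_i2^{-i}+\Sigma z .$$

*Proof* The calls of level $i$ treat nonoverlapping intervals of length $2^i$. So there are at most $\ell2^{-i}$ of them.

A safe interval lies in one of the intervals $[2^a,2^{a+1}]$ treated by the main loop. A call on a strictly smaller dyadic interval inside it could occur only after step 2 had failed on it, which does not happen. So a call of level $i<i_*$ overlaps none of the given safe intervals. There are at most $z2^{-i}$ such calls. □

**Theorem 3.4 (Superlinear convergence)** *Let $f:\mathbb R^n\to\mathbb R$ be convex with bounded level sets. The algorithm of section 1.3 satisfies $E_k=O(q^k)$, where $q<1$ depends only on $n$. If $f$ is moreover almost tame, then*

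$$\lim_{k\to\infty}E_k^{1/k}=0 .$$

*Proof* For $k(\ell)\le k\le k(2\ell)$, Lemma 3.1 gives $E_k\le5ne^{-\ell}$. The first statement then follows from Lemma 3.3. For the second, it suffices to prove that $k(\ell)=o(\ell)$.

*Choice of scales.* Fix $\alpha>0$. We choose integers $i_n<i_{n-1}<\dots<i_0$, and set
$$T_j:=2^{i_j},\qquad\delta_j:=\alpha/T_j .$$
First take $i_n$ such that $\sum_{i\ge i_n}q_i2^{-i}\le\alpha$ and $T_n\ge T(\{0\})$. Suppose that $i_{j+1}$ has been chosen. Let $\mathcal F_j$ be the family given by Definition 1.1 for $Q=K(5n)$ and an order $r_j\ge6/\delta_{j+1}$. Then take $i_j>i_{j+1}$ with $T_j\ge T(\mathcal F_j)$. Note that $\delta_j\le\delta_{j+1}/2$.

None of these choices depends on $\ell$, which now tends to infinity. Say that $J$ is *large at time $t$* if
$$V_J(t)\ge e^{-\delta_{|J|}\ell}.$$
The empty set is always large. A set that has ceased to be large never becomes large again. So the collection of large sets changes at most $2^n$ times.

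*A maximal large set satisfies (b).* Let $t\le\ell$, and let $J$ be maximal for inclusion among the sets large at $t$, with $j=|J|<n$.

A segment of length $D_J(t)$ parallel to $Y_J$ has extent at least $D_J(t)/\sqrt n$ in some coordinate $i\notin J$. The length of the fibers of $\pi_{J\cup\{i\}}K(5ne^{-t})$ is a nonnegative concave function on $\pi_JK(5ne^{-t})$. Its mean is at least its maximum divided by $j+1$. Hence

$$D_J(t)\le n^2\,\frac{V_{J\cup\{i\}}(t)}{V_J(t)}\le n^2e^{-\delta_{j+1}\ell/2}.$$

For large $\ell$, it follows that $C_0D_J(t)\le\rho:=e^{-\delta_{j+1}\ell/3}$. Moreover,
$$\rho^{r_j}\le e^{-2\ell}\le e^{-t-C_0T_j}.$$
So condition (b) of Lemma 3.2 holds with $\mathcal F_j$ and $T_j$. When $j=n$, this condition is void.

*Condition (a) rarely fails.* Fix $J$, with $j=|J|$. Consider the multiples $t\geq 0$ of $T_j$ at which $J$ is large and (a) fails for $T=T_j$. For those with a given parity of $t/T_j$, the intervals $[t,t+2T_j]$ do not overlap, and $\log V_J$ drops by more than $\beta$ on each. Since $J$ is still large at the last such $t$, their total number is at most

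$$2+\frac2\beta\big(\delta_j\ell+|\log V_J(0)|\big).$$

The corresponding intervals $[t,t+T_j]$ have total length at most $2\alpha\ell/\beta+O(1)$.

*Conclusion.* Remove these intervals from $[0,\ell]$, for all $J$. Remove also the points within distance $T_0$ of $0$, or of a time when the collection of large sets changes. The measure removed is at most $2^{n+1}\alpha\ell/\beta+O(1)$.

Let $s$ be a remaining point, and let $J$ be a maximal large set at time $s$. Take the dyadic interval $[t,t+T_{|J|}]$ containing $s$. Then $t>0$, the set $J$ is also a maximal large set at time $t$, and both (a) and (b) hold. By Lemma 3.2, this interval is safe. Lemma 3.3 now gives

$$\limsup_{\ell\to\infty}\frac{k(\ell)}\ell\le\alpha\Big(1+\frac{2^{n+1}\Sigma}\beta\Big).$$

The constants $\Sigma$ and $\beta$ depend only on $n$, and $\alpha$ is arbitrary. □

Boundedness of the level sets can be removed by interleaving several runs.

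**Corollary 3.5** *In each dimension, there is a deterministic algorithm using only function values that converges superlinearly on every almost tame convex function attaining its minimum.*

*Proof* For $N=1,2,\dots$, run the algorithm on $f_N:=f+\operatorname{dist}(\cdot,B(0,N))$. Give run $N$ the calls whose index is an odd multiple of $2^{N-1}$. Each $f_N$ is convex and almost tame, and has bounded level sets. Moreover $f\le f_N$, and $\min f_N=\min f$ for some $N$. That run receives a fixed positive fraction of the calls. □

Under a growth condition, the algorithm also works with finite smoothness.

**Proposition 3.6** *Let the convex function $f$ be a continuous selection of finitely many $C^r$ functions, $r\ge1$. Assume that $f(x)\ge f(x^*)+c\|x-x^*\|^r$ near some $x^*$, with $c>0$. Then the algorithm of section 1.3 converges superlinearly.*

*Proof* The point $x^*$ is the unique minimizer, so the level sets are bounded. Apply the argument of Proposition 1.2(3) to the Taylor polynomials at $x^*$. It shows that $f$ is $o(\rho^r)$-close on $B(x^*,\rho)$ to one tame family $\mathcal F$.

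The diameter of $K(5ne^{-t})$ is $O(e^{-t/r})$. Hence, for each fixed $2^{i_*}\ge T(\mathcal F)$, Lemma 3.2 applies with $J=\emptyset$ for all large $t$. Use Lemma 3.3 with $z=O(1)$, and let $i_*\to\infty$. □

## 4 Limits of the result

This section shows that Theorem 3.4 cannot be strengthened in several natural ways, even for $n=1$ and with a much stronger oracle. The construction is a variant of the resisting oracle of [NY83]. The statement on distances is close to a result of [ST90] on zeros of $C^\infty$ functions.

**Theorem 4.1** *Consider any deterministic algorithm on $\mathbb R$, whose oracle may return the whole germ of $f$ at the query point. There are convex functions with bounded level sets and a unique minimizer $x^*$, of each of the following kinds.*

1. *Given positive numbers $\eta_k$ with $\eta_k^{1/k}\to0$: a $C^\infty$ function with $E_k\ge\eta_k$ for all $k\ge1$.*
2. *Given $r\ge1$: a $C^r$ function with $E_k\ge\frac13\,16^{-(r+1)k}$.*
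3. *A function $f(x)=\max_{0\le u\le1}\big(a(u)x+b(u)\big)$, with $a$ and $b$ of class $C^\infty$, and $E_k\ge\frac13\,128^{-k}$.*

*In all cases, $\min_{i\le k}|x_i-x^*|\ge\frac12\,16^{-k}$.*

*Proof* Let $w_k=16^{-k}$, and take slopes $s_k>0$ with $s_{k+1}\le s_k/8$. Starting from $c_0=m_0=0$, define
$$c_{k+1}=c_k\pm\frac{w_k}4,\qquad m_{k+1}=m_k+\frac{s_kw_k}2,\qquad v_k(x)=m_k+s_k|x-c_k| .$$
Let $I_k=[c_k-w_k,c_k+w_k]$. Then $I_{k+1}$ lies within distance $5w_k/16$ of $c_k$, and these intervals shrink to a point $x^*$.

A direct computation gives $v_{k+1}>v_k$ when $|x-c_k|\le w_k/2$, and $v_{k+1}<v_k$ when $|x-c_k|\ge3w_k/4$. Put
$$f=v_0\ \text{ outside }I_0,\qquad f=\max\{v_k,v_{k+1}\}\ \text{ on }I_k\setminus I_{k+1},\qquad f(x^*)=\lim m_k .$$
This function is continuous with nondecreasing slopes, hence convex. It has two kinks in each $I_k\setminus I_{k+1}$.

In cases 1 and 2, round off each of these kinks by convolution with an even $C^\infty$ probability density supported in $[-w_k/32,w_k/32]$. This preserves convexity, and changes $f$ only within distance $w_k/32$ of the kink. The derivative of order $r\geq 1$ is then $O(s_kw_k^{1-r})$ on $I_k\setminus I_{k+1}$. So $f$ is of class $C^r$ as soon as $s_kw_k^{1-r}\to0$.

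When the algorithm asks for $x_{k+1}$, choose the sign so that $|x_{k+1}-c_{k+1}|\ge w_k/4$. Then $x_{k+1}\notin I_{k+1}$, and the germ of $f$ there does not depend on later signs. Thus $x_1,\dots,x_k\notin I_k$. This gives the bound on distances, and also

$$E_k\ge s_kw_k-\frac12\sum_{i\ge k}s_iw_i\ge\frac{s_kw_k}3 .$$

For case 1, set $\eta_0=1$ and take $s_k=3\sup_{i\ge k}8^{i-k}16^i\eta_i$. Then $s_k^{1/k}\to0$, so $f$ is $C^\infty$. For case 2, take $s_k=16^{-rk}$.

For case 3, take $s_k=8^{-k}$ and keep the kinks. Then $f$ is the supremum of the affine functions $m_k\pm s_k(x-c_k)$. List their coefficient pairs as $P_1,P_2,\dots$, by increasing $k$. They satisfy $P_i=(0,f^*)+O(2^{-i})$.

On $[1/(i+1),1/i]$, let $(a(u),b(u))$ run along the segment from $P_{i+1}$ to $P_i$, following a rescaled copy of one monotone $C^\infty$ step that is constant near its ends. Derivatives of order $r$ are $O(i^{2r}2^{-i})$ there. So the curve extends to a $C^\infty$ curve on $[0,1]$, and the maximum over it equals $f$. □

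## 5 Conclusions, perspectives

For convex functions with finitely many $C^\infty$ pieces that attain their minimum, neither degeneracy nor hidden nonsmoothness prevents superlinear convergence of the values. Theorem 4.1 shows what does prevent it: finite smoothness without growth, or a continuum of pieces. Its third example is the dual function of a nonconvex $C^\infty$ problem with one constraint. So smooth data do not suffice in Lagrangian relaxation.

These results have a limited scope.

- They concern exact oracle calls in fixed dimension. The bound on the cost of a prediction has an exponent proportional to $n$, and we give no estimate of when the superlinear regime starts. We do not propose the algorithm as a practical solver.
- The rule for updating $\mu$ is justified for the regularization (1.2). The questions of [FML12] about the Euclidean proximal parameter, and about finite termination, are not settled here.
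- We do not know whether Theorem 3.4 extends to all marginal functions $\min_y\Phi(x,y)$ with $\Phi$ jointly convex and piecewise $C^\infty$. The difficulty is that the long directions may lie in the hidden variable $y$, which the algorithm cannot keep fixed.

The descent test plays the same role here as in [FML12]: it makes the method reliable whatever the inner solver does. This is what allows predictions that are correct only at most scales, for reasons the algorithm cannot check. A natural next step is to find such predictions with a cost polynomial in $n$.
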